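# THE ERROR FLOOR OF NON-CONVEX COMPOSITE SADDLE-POINT PROBLEMS WITH INEXACT GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For minimization under the proximal Polyak-Łojasiewicz (PL) condition, a gradient error of size $\delta$ costs only $O(\delta^2/\mu)$ in accuracy. We prove that no efficient method has this property for saddle-point problems under the two-sided PL condition. With unlimited oracle calls, the duality gap can still be brought to $O(\delta^2/\mu)$. With polynomially many calls, the best achievable gap is $\kappa\delta^2/\mu$ up to polylogarithmic factors, where $\kappa=L/\mu$. Improving it by a factor $\kappa^{\epsilon}$ takes $\exp(\kappa^{\Omega(\epsilon)})$ calls. This holds for every randomized algorithm, in dimension at most $\kappa^3$, even when the error is ordinary coordinatewise rounding. For relative errors, the same jump in complexity occurs at level $\kappa^{-1/2}$. A proximal gradient method attains the floor, also with stochastic gradients and over time-varying networks.

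## INTRODUCTION

We study the composite saddle-point problem

$$\min_x\max_y\ F(x,y):=f(x,y)+r(x)-s(y),\qquad f=\frac1n\sum_{i=1}^n f_i,\tag{1}$$

where the $f_i$ are smooth, and $r,s$ are convex with cheap proximal operators. Such problems arise in robust learning, adversarial training and control. Their gradients are often inexact because of rounding, compression or incomplete consensus.

For minimization, the effect of inexactness is well understood. Under the PL condition (Polyak, 1963) or its proximal version (Karimi et al., 2016), gradient methods converge linearly. An additive error $\delta$ leaves a floor of order $\delta^2/\mu$, and any relative error below one is tolerated (Ajalloeian & Stich, 2020; Stonyakin et al., 2023). Anonymous (n.d.) studies this robustness for composite problems on time-varying networks, and names non-convex saddle-point problems as the next step.

The natural class for that step is given by the two-sided PL condition, under which exact gradients again give linear convergence (Yang et al., 2020; Chen et al., 2022). Kuruzov et al. (2022) analyze a decentralized method with biased gradients for this class. Such an upper bound cannot tell whether amplification of the error is a defect of the method or a property of the problem.

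The lower bounds we know of do not settle this either. Those for PL minimization (Yue et al., 2023) and nonconvex-PL games (Pan & Li, 2026) are polynomial and concern exact gradients. Exponential bounds are known for general min-max problems (Daskalakis et al., 2021; Bernasconi et al., 2026). Those instances are hard even with exact gradients, so they cannot be well-conditioned two-sided PL problems.

We show that amplification is unavoidable and determine its size.

1. **Exponential Lower Bound.** An algorithm making $Q$ oracle calls cannot guarantee a duality gap below $\kappa\delta^2/(\mu\operatorname{polylog}Q)$. With relative error $\kappa^{-1/2}\operatorname{polylog}Q$, it cannot even halve the initial gap. This is the main result (Section 3).
2. **Matching Upper Bound.** A proximal method reaches gap $O(\kappa\delta^2/\mu)$ in $\widetilde O(\kappa^2)$ calls and tolerates relative error $c\kappa^{-1/2}$. Exhaustive search reaches $O(\delta^2/\mu)$, so the factor $\kappa$ is purely a price of efficiency (Section 2).
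3. **Distributed Case.** The same floor is attained, and is optimal, over time-varying networks (Section 4).

The method and its potential come from smoothed gradient descent-ascent (Zhang et al., 2020; Yang et al., 2022). Lemma 11 adapts a mechanism of Bernasconi & Castiglioni (2026) and Bernasconi et al. (2026). Hiding a random direction is a standard device (Singer & Vondrák, 2015; Carmon et al., 2020). The new part is the construction in Sections 3.2 and 3.3, which makes an exactly two-sided PL problem look like an intractable game.

## 1 Problem Statement

**Notation.** $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The total dimension of $(x,y)$ is $d$, and $\kappa=L/\mu\ge1$.

### 1.1 Non-Distributed Case

**Assumption 1 (Smoothness).** *The gradient $\nabla f$ is $L$-Lipschitz. The functions $r,s$ are proper, closed and convex.*

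Put $\Phi(x)=\sup_yF(x,y)$, $\Psi(y)=\inf_xF(x,y)$ and $\mathrm{Gap}(x,y)=\Phi(x)-\Psi(y)$. Define the residuals

$$\rho_x=\operatorname{dist}(0,\nabla_xf+\partial r(x)),\qquad \rho_y=\operatorname{dist}(0,\nabla_yf-\partial s(y)),\qquad \rho^2=\rho_x^2+\rho_y^2 .$$

**Assumption 2 (Two-Sided Proximal PL).** *On $\operatorname{dom}r\times\operatorname{dom}s$,*

$$F(x,y)-\Psi(y)\le\frac{\rho_x^2}{2\mu},\qquad \Phi(x)-F(x,y)\le\frac{\rho_y^2}{2\mu}.$$

In particular, $\mathrm{Gap}\le\rho^2/(2\mu)$. For $r=s=0$ this is the condition of Yang et al. (2020). In general it is equivalent, up to an absolute factor in $\mu$, to the proximal PL condition of Karimi et al. (2016) for each player.

**Assumption 3 (Inexact Gradient).** *At a point $(x,y)$ the oracle returns $g=(g_x,g_y)$ such that, conditionally on the past,*

$$\mathbb E\|g-\nabla f(x,y)\|^2\le\delta^2+\alpha^2\rho(x,y)^2 .$$

Here $\delta$ is the additive error and $\alpha$ the relative error. An algorithm knows $r,s$ and all parameters, and accesses $f$ only through the oracle. It may use randomness and unlimited computation, and may query any point.

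### 1.2 Distributed Problem

Node $i$ knows $r,s$ and has an oracle for $f_i$. In round $t$, the stacked local vectors are multiplied by a mixing matrix $W^t$.

**Assumption 4 (Network).** *Each $W^t$ is doubly stochastic and respects the current graph. There are $\tau\in\mathbb N$ and $\lambda\in(0,1)$ such that any $\tau$ consecutive rounds multiply the Frobenius distance to the average by at most $1-\lambda$.*

## 2 Proximal Gradient Descent-Ascent Method

**Algorithm 1 (Smoothed Proximal Gradient Descent-Ascent).**

*Data:* a point $(x^0,y^0)$ with finite residual $\rho_0$, the anchor $z^0=x^0$, and steps $\gamma_x=1/(6L)$, $\gamma_y=10^{-3}/L$, $\gamma_z=10^{-6}/\kappa$.

For $j=0,\dots,2N-1$, call the oracle at $(x^j,y^j)$ and perform:

- **(S.1) Gradient Step:** $\tilde x=x^j-\gamma_x\big(g_x+2L(x^j-z^j)\big)$ and $\tilde y=y^j+\gamma_yg_y$.
- **(S.2) Proximal Step:** $x^{j+1}=\operatorname{prox}_{\gamma_xr}(\tilde x)$ and $y^{j+1}=\operatorname{prox}_{\gamma_ys}(\tilde y)$.
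- **(S.3) Anchor Step:** $z^{j+1}=z^j+\gamma_z(x^{j+1}-z^j)$.

Return $(x^j,y^j)$ for $j$ uniform in $\{N+1,\dots,2N\}$.

**Theorem 5.** *Let Assumptions 1–3 hold with $\alpha\le c/\sqrt\kappa$. For $\varepsilon>0$ and $N=\lceil C\kappa^2\ln(3+\rho_0^2/(\mu\varepsilon))\rceil$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Gap}\le\frac{\mathbb E\rho^2}{2\mu}\le\varepsilon+C\,\frac{\kappa\delta^2}{\mu}.$$

The proof is in Appendix A.

### 2.1 Deterministic Case

Suppose that $\|g-\nabla f\|\le\delta$ always, with $\delta>0$. The oracle then contains enough information to beat Theorem 5 by a factor $\kappa$.

**Proposition 6.** *Under Assumptions 1 and 2, finitely many calls suffice to reach $\mathrm{Gap}\le9\delta^2/(2\mu)$. No algorithm guarantees an expected gap below $\delta^2/(2\mu)$.*

*Proof.* Enumerate a dense sequence of points $(\tilde x,\tilde y)$, and query $x=\operatorname{prox}_r(\tilde x)$, $y=\operatorname{prox}_s(\tilde y)$. Stop when

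$$\|(g_x+\tilde x-x,\ g_y-\tilde y+y)\|\le2\delta.$$

Then $\rho\le3\delta$. With exact gradients, the tested vector is continuous in $(\tilde x,\tilde y)$, and its norm has infimum zero by Theorem 5. So the search stops.

For the second claim, the two functions $\frac\mu2x^2\pm\delta x-\frac\mu2y^2$ admit a common oracle. At every point, their gaps average at least $\delta^2/(2\mu)$. □

**Remark 7.** For strongly convex-strongly concave $f$ with $r=s=0$, recursive regularization (Allen-Zhu, 2018) nearly attains this smaller floor efficiently. Let

$$G_j=(\nabla_xf,-\nabla_yf)+\sum_{i<j}2^i\mu(\cdot-\omega_i),\qquad j\le J=\lceil\log_2\kappa\rceil.$$

This operator is $2^j\mu$-strongly monotone, so small forward steps find $\omega_j$ within $C\delta/(2^j\mu)$ of its zero $\omega_j^*$. Since $\|\omega_{j+1}^*-\omega_j^*\|\le\|\omega_j-\omega_j^*\|$, we get $\|\omega_J-\omega_j\|\le C\delta/(2^j\mu)$. Hence $\|G_0(\omega_J)\|\le C(J+1)\delta$, and the gap is $\widetilde O(\delta^2/\mu)$.

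### 2.2 Stochastic Case

Suppose the oracle has bias at most $\delta$ and variance at most $\sigma^2$. The mean of $b$ independent calls has mean squared error at most $\delta^2+\sigma^2/b$. With $b=1+\lceil\kappa\sigma^2/(\mu\varepsilon)\rceil$, Theorem 5 gives gap $O(\varepsilon+\kappa\delta^2/\mu)$. Thus only the bias contributes to the floor.

## 3 Lower Bound

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $Q\ge4$, $\mathcal P=(\log_2Q)^C$, $\delta>0$ and $\kappa=L/\mu\ge\mathcal P$. For every randomized algorithm making at most $Q$ oracle calls, there is a problem of dimension $d\le\kappa^3$ satisfying Assumptions 1 and 2 on which, with probability at least $1/2$,*

$$\mathrm{Gap}(x^{\rm out},y^{\rm out})\ \ge\ \tfrac12\mathrm{Gap}(0,0)\ \ge\ \frac1{\mathcal P}\cdot\frac{\kappa\delta^2}{\mu}.$$

*Moreover, $\mathrm{Gap}(0,0)\le\kappa\delta^2/\mu$. The statement holds in each of two settings:*

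*(a) $r=s=0$, and the oracle is a fixed function with $\|g-\nabla f\|\le\min\{\delta,\ \mathcal P\kappa^{-1/2}\|\nabla f\|\}$.*

*(b) $r,s$ are fixed and known, and the oracle rounds each coordinate of $\nabla f$ to the nearest multiple of $2\delta/\sqrt d$.*

Taking $\mathcal P<\kappa^\epsilon$ gives the following consequence.

**Corollary 9.** *Fix $\epsilon\in(0,1/2)$ and let $\kappa$ be large. Reaching gap $\kappa^{1-\epsilon}\delta^2/\mu$ with probability $2/3$ requires $\exp(\kappa^{\Omega(\epsilon)})$ calls. So does reducing the initial gap by a factor of three under relative error $\kappa^{-1/2+\epsilon}$.*

The oracle will show the algorithm a decoy game with gap of order $R\approx\kappa$. In this game each player can improve locally until it is within $O(1)$ of its best value, except at points that are exponentially hard to find. The true game gives each player one more direction, which leads to the saddle point. The PL inequality needs only slope $R^{-1/2}$ to account for a gain of $O(1)$, and the oracle error conceals that slope.

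Fix a large integer $m$. We write $X\lesssim Y$ if $X\le m^CY$. In particular, the implied factor never depends on $R$. We use two smooth $[0,1]$-valued functions:

- a step $\phi$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$;
- a radial cutoff $\beta$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$, with $\|\nabla\beta\|\le2$.

### 3.1 A Hidden Saddle

We use one external lower bound, which extends that of Hirsch et al. (1989) to randomized algorithms.

**Theorem 10 (Babichenko, 2016).** *There are absolute constants $L_0,\epsilon_0,c_0>0$ such that the following holds for all large $m$. For every randomized algorithm making at most $2^{c_0m}$ evaluations, there is a map $\mathsf B:[0,1]^m\to[0,1]^m$, $L_0$-Lipschitz in $\|\cdot\|_\infty$, on which the algorithm finds a point with $\|\mathsf B(t)-t\|_\infty\le\epsilon_0$ with probability at most $1/4$.*

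Finding such a point is called *solving* $\mathsf B$. A smooth function built from $\mathsf B$ is *tame* if its derivatives of orders $0$ to $3$ are $\lesssim1$, and can be computed at any point with $\lesssim1$ evaluations of $\mathsf B$.

**Lemma 11.** *There are $k\lesssim1$ and $1\lesssim\varepsilon_1\le1/4$, depending only on $m$, with the following property. For every such $\mathsf B$ there is a tame $\pi:\mathbb R^k\times\mathbb R^k\to\mathbb R$, supported in the unit ball, with $|\pi|,\|\nabla\pi\|\le1/100$. For*

$$h(p,q)=\tfrac12\|p\|^2-\tfrac12\|q\|^2+\pi(p,q),$$

*any point with $\|\nabla h\|<\varepsilon_1$ lets one solve $\mathsf B$ with $\lesssim1$ further evaluations.*

The proof is in Appendix B.

### 3.2 The Decoy Game

Let $R\ge10^4k$ and $R_0=R-130k$. The minimizing player owns $(u,p)$ and the maximizing player owns $(u',p')$, where $u,u'\in\mathbb R^{2k-1}$ and $p,p'\in\mathbb R^k$. The game depends on $u,u'$ through $w=u-u'$.

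Let $t(\cdot)$ be the periodic $C^1$ wave made of segments of slope $\pm1$, joined by the caps $\pm(R_0-q^2/2)$ for $|q|\le1$. Here $q$ is the offset from a peak or a valley. Write $t_i=t(w_i)$, and call $d_i=R_0-|t_i|$ the *depth* of coordinate $i$. Note that $|t'(w_i)|=1$ when $d_i\ge1/2$.

The main term is a smoothed median,

$$M(t)=\mathbb E\,\operatorname{clip}\big(\operatorname{med}(t+\zeta)\big).$$

The clip projects onto $[-R_0+4,R_0-4]$. The coordinates of $\zeta$ are independent, with a fixed smooth even density supported in $[-1,1]$. The function $M$ is odd and coordinatewise nondecreasing, and its first two derivatives are $\lesssim1$. Since $\zeta$ moves the median by at most $1$, we have:

- **(M1)** If $\pm\operatorname{med}t\ge R_0-3$, then $M=\pm(R_0-4)$.
- **(M2)** If $|\operatorname{med}t|<R_0-8$, then $\sum_i\partial_iM=1$, and $\partial_iM=0$ whenever $|t_i-\operatorname{med}t|>2$.

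Let $\chi$ be smooth and odd with $0\le\chi'\le1$, where $\chi'(t)=1$ for $|t|\ge R_0-8$ and $\chi'(t)=0$ for $|t|\le R_0-9$. Let $\omega$ be smooth and $[0,1]$-valued with $|\omega'|\le4$, equal to $0$ on $[1,3/2]$ and to $1$ outside $(1/2,2)$. Both transition profiles are independent of $R$. Put $\Omega(w)=\prod_i\omega(d_i)$.

Coordinate $i$ is *high* if $t_i>R_0-5/4$, and *low* if $t_i<-R_0+5/4$. If at least $k$ coordinates are high, let $q_+\in\mathbb R^k$ list the offsets of the first $k$ of them from their peaks, and set

$$\pi_+=\Omega\,\pi(p,q_+),\qquad \ell_+=1-\Omega\Big[1-\phi\big(\|\nabla h(p,q_+)\|^2/\varepsilon_1^2\big)\Big].$$

Otherwise set $\pi_+=0$ and $\ell_+=1$. Define $\pi_-,\ell_-$ in the same way from $p'$ and the low coordinates. The decoy is

$$f_0=\tfrac12\|p\|^2-\tfrac12\|p'\|^2+H,\qquad H=M(t)+\sum_i\chi(t_i)+\pi_+-\pi_- .$$

The factor $\Omega$ vanishes near every point where the set of high or low coordinates changes. Hence $H$ and $\ell_\pm$ are $C^1$, and their gradients have norms and Lipschitz constants $\lesssim1$. Also $|H|\le R_0+18k$ and $0\le\ell_\pm\le1$. By Lemma 11, any point with $\min(\ell_+,\ell_-)<1$ lets one solve $\mathsf B$.

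Shifting every $w_i$ by half a period and swapping $p,p'$ changes the sign of $f_0$ and swaps $\ell_\pm$. So each statement about one player has a mirror statement about the other.

**Lemma 12.** *Let $\varepsilon_2=\min\{\varepsilon_1/2,\ 1/(2k)\}$. At every point, at least one of the following holds:*

$$\text{(i) }\|\nabla_{w,p}f_0\|\ge\varepsilon_2,\qquad\text{(ii) }\ell_+=0,\qquad\text{(iii) }H\le-R_0+22k .$$

*Proof.* Suppose some $d_i\in[1/2,8]$. The $w_i$-derivative of $M+\sum_j\chi(t_j)$ has modulus $\partial_iM+1\ge1$. Each of $\pi_\pm$ contributes at most $5/100$. So (i) holds.

Otherwise $\Omega=1$ near the point. The median is one of the $t_i$, which leaves three cases.

*The median has depth above $8$.* By (M2), some coordinate of depth at least $6$ has $\partial_iM\ge1/(2k)$. Locally, $\pi_\pm$ do not depend on this coordinate. Since $\chi'\ge0$, (i) holds.

*The median exceeds $R_0-1/2$.* Then at least $k$ coordinates are high, all of depth below $1/2$, and fewer than $k$ are low. By (M1), $f_0$ locally equals $h(p,q_+)$ plus terms independent of $(p,q_+)$. If $\|\nabla h\|\ge\varepsilon_1/2$, then (i) holds. Otherwise (ii) holds.

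*The median is below $-R_0+1/2$.* By (M1), $H\le-R_0+4+18k$, which gives (iii). □

Alternative (iii) and its mirror cannot hold together. Therefore

$$\ell_+=\ell_-=1\quad\Longrightarrow\quad\|\nabla f_0\|\ge\varepsilon_2.\tag{2}$$

### 3.3 Completion to a Two-Sided PL Game

Give the two players additional scalars $a$ and $b$, respectively. Put

$$A=\frac{a^2}R,\quad B=\frac{b^2}R,\quad \eta=R^{-1/2},\quad \beta_R=\beta\Big(\frac{4(a-R)}R\Big)\beta\Big(\frac{4(b-R)}R\Big).$$

The function $\beta_R$ vanishes outside the square $\mathcal S=[R/2,3R/2]^2$.

Let $\vartheta(z)=\nu\vartheta_0(z/\nu)$, where $\vartheta_0$ is a fixed smooth function supported in $[-1,1]$, with $\vartheta_0'(0)=1$ and $|\vartheta_0|,|\vartheta_0'|\le1$. Choose $1\lesssim\nu\le1/100$, depending only on $m$, so that $20\nu(\|\nabla\ell_+\|+\|\nabla\ell_-\|)\le\varepsilon_2/2$ everywhere. Define

$$U=10(A-B)+\beta_RH-(20-\eta)\big[\ell_+\vartheta(a-R)\beta(b-R)-\ell_-\vartheta(b-R)\beta(a-R)\big].$$

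At $a=b=R$, the last term lowers the slope in $a$ from $20$ to $\eta$ whenever $\ell_+=1$.

Next we clamp $U$ smoothly between $-B$ and $A$. Let $S$ be the odd function with

$$S(\xi)=\begin{cases}\xi,&0\le\xi\le1-1/R,\\ 1-\frac R4(1+1/R-\xi)^2,&|\xi-1|\le1/R,\\ 1,&\xi\ge1+1/R.\end{cases}$$

Set

$$Z=\frac{A+B}2,\qquad \xi=\frac{U-(A-B)/2}{Z},\qquad \mathcal F=\frac{A-B}2+ZS(\xi),$$

with $\mathcal F=0$ when $a=b=0$. Finally, let $f_1=\frac12\|p\|^2-\frac12\|p'\|^2+\mathcal F$.

**Lemma 13.** *The gradient of $f_1$ has Lipschitz constant $\lesssim1$, and $f_1$ is two-sided PL with constant $\gtrsim1/R$. Moreover, $a\,\partial_af_1\ge0$ and $|\partial_af_1|\le20|a|/R+29$.*

*Proof.* Differentiation gives

$$\nabla\mathcal F=\theta\nabla U+\theta_+\nabla A-\theta_-\nabla B,\qquad \theta=S'(\xi),\quad \theta_\pm=\tfrac12\big[1-S'\pm(S-\xi S')\big].\tag{3}$$

The three weights sum to one. For $\xi\ge0$ one computes $\theta_-=\theta(1-\theta)/(2R)$, and for $\xi\le0$ the same formula gives $\theta_+$. So all weights are nonnegative, and the bound on $|\partial_af_1|$ follows. Also

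$$1+S(\xi)\le8(\theta+\theta_+)^2.\tag{4}$$

Indeed, $\theta+\theta_+\ge1/2$ for $\xi\ge-1+1/R$, and $1+S=\theta^2/R$ otherwise.

*Smoothness.* Almost everywhere,

$$\nabla^2\mathcal F=\theta\nabla^2U+\theta_+\nabla^2A-\theta_-\nabla^2B+ZS''(\xi)\nabla\xi\nabla\xi^\top .$$

The first three terms are $\lesssim1$. We have $\|\nabla U\|^2+\|\nabla A\|^2+\|\nabla B\|^2\lesssim Z/R$, because $U=10(A-B)$ outside $\mathcal S$ and $Z\ge R/4$ on $\mathcal S$. Where $S''\ne0$ we have $|\xi|\le2$, so $Z\|\nabla\xi\|^2\lesssim1/R$. Since $|S''|\le R/2$, the last term is also $\lesssim1$. The gradient of $\mathcal F$ is locally Lipschitz away from $a=b=0$ and tends to zero there. This proves smoothness.

*The PL inequality.* By the mirror symmetry, which now also swaps $a,b$, it suffices to treat the minimizing player. We have $-B\le\mathcal F\le A$, and $\mathcal F=-B$ at $a=0$. This player's suboptimality is therefore

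$$\tfrac12\|p\|^2+\mathcal F+B,\qquad\text{where }\ \mathcal F+B=Z(1+S(\xi)).$$

We show that it is $\lesssim R\Gamma^2$, where $\Gamma=\|\nabla_{w,p,a}f_1\|$.

*Case 1: $|a-R|>1$ or $|b-R|>2$.* The term with $\ell_+$ has zero derivative in $a$. The terms with $H$ and $\ell_-$ contribute at most $9$ in modulus to $\partial_aU$, and only on $\mathcal S$, where $|a|\le2A$. Thus $a\,\partial_aU\ge2A$. By (3),

$$a\,\partial_af_1\ge2(\theta+\theta_+)A,\qquad \Gamma^2\ge4(\theta+\theta_+)^2A/R.$$

If $\xi\le-2$, then $\mathcal F+B=0$. Otherwise $B\le9A$. This is clear on $\mathcal S$, and outside $\mathcal S$ it follows from $\xi=19(A-B)/(A+B)>-2$. Hence $Z\le5A$, and (4) gives $\mathcal F+B\le10R\Gamma^2$.

*Case 2: $|a-R|\le1$ and $|b-R|\le2$.* Here $|A-R|,|B-R|\le5$ and $|U-H|\le101$. Since $|H|\le R-112$, we get $|\xi|\le1-1/R$. So $\mathcal F=U$, $\theta=1$, and

$$\partial_af_1=\frac{20a}R-(20-\eta)\ell_+\vartheta'(a-R)\beta(b-R)\ \ge\ \frac\eta2+19(1-\ell_+).\tag{5}$$

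By the choice of $\nu$, the vector $\nabla_{w,p}f_1$ is within $\varepsilon_2/2$ of $\nabla_{w,p}f_0$. Now apply Lemma 12.

- Under (i) or (ii), $\Gamma\ge\varepsilon_2/2$, while $\mathcal F+B\le A+B\le3R$.
- Under (iii), $\mathcal F+B=U+B\le258k$, while $\Gamma^2\ge1/(4R)$ by (5).

In both situations $\mathcal F+B\lesssim R\Gamma^2$.

It remains to bound $\|p\|\le\Gamma+\theta\|\nabla_pU\|$. The vector $\nabla_pU$ vanishes outside $\mathcal S$ and has norm $\lesssim1$ on $\mathcal S$. On $\mathcal S$, both cases give $\Gamma\ge\theta\eta/2$. Hence $\|p\|^2\lesssim R\Gamma^2$. □

### 3.4 Proof of Theorem 8

*Hiding the scalars.* Let $D=\lceil72mR^3\rceil$ and $\mathbf e\in\{\pm D^{-1/2}\}^D$. For $v\in\mathbb R^D$ put

$$a(v)=R+\beta\Big(\frac v{3R}\Big)\langle\mathbf e,v\rangle,\qquad J(v)=\tfrac12(\|v\|-2R)_+^2 .$$

With $x=(u,p,v)$ and $y=(u',p',v')$, define

$$f_2(x,y)=f_1\big(u-u',p,p',a(v),a(v')\big),\qquad F=f_2+J(v)-J(v').$$

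The dimension is $d\le4D$. We have $|a|\le7R$, $\|\nabla a\|\le5$ and $\|\nabla^2a\|\le C/R$. So $|\partial_af_1|\le169$, and the gradients of $f_2$ and $F$ have Lipschitz constants $\lesssim1$.

*The PL condition survives.* We claim that

$$\|\nabla J(v)\|\le4\|\nabla_vF\|,\qquad|\partial_af_1|\le5\|\nabla_vF\|.\tag{6}$$

This is immediate for $\|v\|\le2R$. For $2R<\|v\|\le3R$ we have $\nabla a=\mathbf e$, and

$$\langle\nabla_vF,v+R\mathbf e\rangle=a\,\partial_af_1+\langle\nabla J,v+R\mathbf e\rangle\ge R\|\nabla J\|.$$

This gives (6) because $\|v+R\mathbf e\|\le4R$. For $\|v\|>3R$, (6) follows from $\|\nabla J\|\ge R\ge10|\partial_af_1|$.

The choice $p=0$, $v=-R\mathbf e$ gives $a=0$ and $J=0$. So the minimizing player's suboptimality in $F$ equals that in $f_1$ plus $J=\frac12\|\nabla J\|^2$. By Lemma 13, (6) and symmetry, $F$ is two-sided PL with constant $\gtrsim1/R$. Moreover,

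$$\mathrm{Gap}=\tfrac12\|p\|^2+\tfrac12\|p'\|^2+A+B+J(v)+J(v'),\qquad \mathrm{Gap}(0,0)=2R .$$

*Good points.* Call $(x,y)$ *good* if two conditions hold:

1. $\ell_+=\ell_-=1$;
2. each $\tilde v\in\{v,v'\}$ with $\|\tilde v\|\le6R$ satisfies $|\langle\mathbf e,\tilde v\rangle|\le\eta$.

At a good point $|a-R|,|b-R|\le\eta$, so $\mathrm{Gap}\ge R$. Also $\nabla\ell_\pm=0$, since $\ell_\pm\le1$ everywhere. Thus the gradient of $f_2$ in $(u,p,u',p')$ is exactly that of $f_0$.

The equality in (5) gives $|\partial_af_1|\lesssim\eta$, and $\|\nabla a\|_\infty\le D^{-1/2}+\eta/R\lesssim D^{-1/2}$. The same holds for the other player. Consequently we can fix $\Lambda=m^C\ge1/\varepsilon_2$ such that:

- $f_2$ and $F$ are $\Lambda$-smooth;
- $F$ is two-sided PL with constant $1/(\Lambda R)$;
- at good points, every coordinate of $\nabla_{v,v'}f_2$ has modulus below $\delta_0/\sqrt d$, where $\delta_0=\Lambda\eta$.

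*The oracles.* For (a), take $f=F$. Return $\nabla\big(f_0+J(v)-J(v')\big)$ at good points and $\nabla F$ elsewhere. The error is at most $\delta_0$. By (2), it is also at most $\Lambda\delta_0\|\nabla F\|$.

For (b), take $f=f_2$, $r=J(v)$ and $s=J(v')$, and round to multiples of $2\delta_0/\sqrt d$. At good points, all $v$- and $v'$-coordinates are rounded to zero.

In either setting, the answer at good points is given by a map $g_0$ that is defined everywhere and does not depend on $\mathbf e$. One value of $g_0$ costs $\lesssim1$ evaluations of $\mathsf B$.

*All visited points are good.* Take $m=\lceil C\log_2Q\rceil$ and run the algorithm with the oracle $g_0$. At each query and at the output, check whether $\min(\ell_+,\ell_-)<1$, and solve $\mathsf B$ if so. For large $C$, this uses at most $2^{c_0m}$ evaluations. By Theorem 10, for some $\mathsf B$ all these points satisfy condition 1 with probability at least $3/4$.

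This run does not depend on $\mathbf e$. For uniform $\mathbf e$ and fixed $v$ with $\|v\|\le6R$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle\mathbf e,v\rangle|>\eta\big)\le2\exp\big(-D/(72R^3)\big)\le2e^{-m}.$$

So condition 2 fails somewhere with probability at most $4(Q+1)e^{-m}\le1/4$. Hence, for some fixed $\mathbf e$, all queries and the output are good with probability at least $1/2$. On that event the run coincides with the run on the true oracle, and the output has gap at least $R=\frac12\mathrm{Gap}(0,0)$.

*Scaling.* Choose $R=\kappa/\Lambda^2$. Once the exponents in $\Lambda$ and $\mathcal P$ are large enough, $\kappa\ge\mathcal P$ ensures $R\ge10^4k$, and $d\le\kappa^3$. Replace $F$ by $c_1F(c_2\,\cdot)$, where $c_1c_2^2\Lambda=L$ and $c_1c_2\delta_0=\delta$.

The PL constant becomes $L/(\Lambda^2R)=\mu$. The relative error in (a) is at most $\Lambda^3\kappa^{-1/2}$. Finally,

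$$\tfrac12\mathrm{Gap}(0,0)=c_1R=\frac{\delta^2R^2}{L\Lambda}=\frac{\kappa\delta^2}{\Lambda^5\mu}.$$

Choosing the exponent in $\mathcal P$ so that $\mathcal P\ge\Lambda^5$ completes the proof. □

## 4 Analysis for Distributed Case

In the decentralized method, all nodes start from the same point and run Algorithm 1 with their own oracles. Between (S.1) and (S.2), they apply $T$ rounds of mixing to the vectors $(\tilde x,\tilde y)$. This placement of consensus follows Anonymous (n.d.).

**Theorem 14.** *Let each $f_i$ satisfy Assumption 1, and let Assumptions 2 and 4 hold. Suppose each local oracle has error at most $\delta>0$. Put $G_0=\rho_0+\max_i\|\nabla f_i(x^0,y^0)\|$ and*

$$N=\big\lceil C\kappa^2\ln(3+\rho_0/\delta)\big\rceil,\qquad T=\tau\Big\lceil\frac C\lambda\ln\big(nN(2+G_0/\delta)\big)\Big\rceil .$$

*After $2N$ oracle calls per node and $2NT$ communication rounds, every node's output satisfies $\mathbb E\,\mathrm{Gap}\le C\kappa\delta^2/\mu$. At each iteration, any two copies of $(x,y)$ differ by at most $2\delta/L$.*

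The proof is in Appendix C.

**Remark 15.** Give all nodes the function and oracle of Theorem 8. One machine can simulate the whole network, so the lower bound applies with $Q$ equal to the total number of calls. The floor in Theorem 14 is therefore optimal on every network, up to $\operatorname{polylog}Q$, however much communication is allowed.

## 5 Conclusion

Robustness to gradient errors does not carry over from PL minimization to two-sided PL saddle-point problems. Efficient methods have error floor $\widetilde\Theta(L\delta^2/\mu^2)$, although the oracle determines a solution to accuracy $\Theta(\delta^2/\mu)$. In the worst case, gradients must therefore be about $\sqrt\kappa$ times more accurate than for minimization.

Two questions remain. One is whether the polylogarithmic factor in Theorem 8 can be removed. The other is the sharp floor when the two players have very different PL constants.

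## REFERENCES

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. 2020.

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

Anonymous. Decentralized proximal gradient method for non-convex composite problems with inexact gradient. Manuscript, n.d.

Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.

M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

L. Chen, B. Yao, and L. Luo. Faster stochastic algorithms for minimax optimization under Polyak-Łojasiewicz conditions. *NeurIPS*, 2022.

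C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

I. Kuruzov, M. Alkousa, F. Stonyakin, and A. Gasnikov. Gradient-type methods for decentralized optimization problems with Polyak-Łojasiewicz condition over time-varying networks. arXiv:2210.03810, 2022.

S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3, 1963.

Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

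F. Stonyakin, I. Kuruzov, and B. Polyak. Stopping rules for gradient methods for non-convex problems with additive noise in gradient. *Journal of Optimization Theory and Applications*, 198, 2023.

J. Yang, N. Kiyavash, and N. He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621, 2020.

J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

## A Proof of Theorem 5

Divide $F$ by $L$, so that $L=1$ and $\mu=1/\kappa$. Define

$$K(x,y,z)=F(x,y)+\|x-z\|^2,\qquad \underline K(y,z)=\min_xK,\qquad P(z)=\min_x\{\Phi(x)+\|x-z\|^2\}.$$

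Both minimized functions are closed and $1$-strongly convex. Call their minimizers $\hat x(y,z)$ and $x^*(z)$. The map $\hat x$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $z$. By Danskin's theorem, the smooth part $\underline K+s$ has $y$-gradient $\nabla_yf(\hat x,y)$, which is $2$-Lipschitz.

From $K(x^*,y,z)\le P(z)\le\Phi(\hat x)+\|\hat x-z\|^2$ we obtain

$$\tfrac12\|\hat x-x^*\|^2\le P-\underline K\le\Phi(\hat x)-F(\hat x,y)\le\tfrac\kappa2\rho_y(\hat x,y)^2.\tag{7}$$

*The potential.* Let

$$V=(K-\underline K)+(P-\underline K)+(P-\inf\Phi)\ge0.$$

By strong convexity, both $\|x-\hat x\|$ and $\sqrt{2(K-\underline K)}$ are at most $\rho_x+2\|x-z\|$. The residual $\rho_y$ is $1$-Lipschitz in $x$. Also $P-\inf\Phi\le\mathrm{Gap}(x,y)+\|x-z\|^2$. Together with (7), these give

$$V\le C\kappa\big(\rho^2+\|x-z\|^2\big).\tag{8}$$

*One iteration.* For a step $(x,y,z)\mapsto(x^+,y^+,z^+)$, put

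$$a=\frac{\|x^+-x\|}{\gamma_x},\quad b=\frac{\|y^+-y\|}{\gamma_y},\quad q=\|x^+-z\|,\quad e=\|g-\nabla f(x,y)\|,\quad \omega=a+\gamma_yb+e .$$

The proximal steps give the subgradients

$$\frac{x-x^+}{\gamma_x}-g_x-2(x-z)\in\partial r(x^+),\qquad \frac{y-y^+}{\gamma_y}+g_y\in\partial s(y^+).$$

Moreover, $\|g-\nabla f(x^+,y^+)\|\le a/6+\gamma_yb+e$. Thus $K(\cdot,y^+,z)$ has a subgradient of norm at most $\omega$ at $x^+$. Writing $\hat x=\hat x(y^+,z)$, we get

$$\|x^+-\hat x\|\le\omega,\qquad\rho_x^+\le\omega+2q,\qquad\rho_y^+\le b+\omega.\tag{9}$$

We now change the three variables in turn.

1. By $3$-smoothness of $f+\|\cdot-z\|^2$ and convexity of $r$, changing $x$ alters $V$ by at most $-a^2/8+ae/6$.

2. As a function of $y$, $V$ equals $s$ plus a $5$-smooth function. The gradient of the latter at $y^+$ is $\nabla_yf(x^+,y^+)-2\nabla_yf(\hat x,y^+)$, which is within $3\omega$ of $-g_y$. So changing $y$ alters $V$ by at most
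$$-\gamma_yb^2+3\gamma_yb(a+e)+6\gamma_y^2b^2 .$$

3. Changing $z$ alters $K$ by $-(2\gamma_z-\gamma_z^2)q^2$. Comparing minimizers shows that it alters $2(P-\underline K)$ by at most $4\langle\hat x(y^+,z^+)-x^*(z),z^+-z\rangle$. By (7) and (9), $\|\hat x-x^*(z)\|\le3\sqrt\kappa(a+b+e)$. So $V$ changes by at most
$$-2\gamma_zq^2+9\gamma_z^2q^2+12\gamma_z\sqrt\kappa\,q(a+b+e).$$

By Young's inequality, the three mixed terms are at most

$$\frac{a^2}{24}+\frac{e^2}6,\qquad \frac{\gamma_y}2b^2+9\gamma_y(a^2+e^2),\qquad \gamma_zq^2+108\gamma_z\kappa(a^2+b^2+e^2),$$

respectively. Substituting the step sizes gives, for every realization of the errors,

$$V^+\le V-\tfrac{\gamma_z}2(a^2+b^2+q^2+e^2)+e^2.\tag{10}$$

*The recursion.* By (9), $(\rho^+)^2+\|x^+-z^+\|^2\le C(a^2+b^2+q^2+e^2)$. Combining this with (8) and (10) gives an absolute $c_*\in(0,1]$ such that

$$(1+c_*\kappa^{-2})V^++4c_*\kappa^{-1}(\rho^+)^2\le V+e^2 .$$

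Let $\alpha^2\le c_*/\kappa$ and $\mathcal W_j=\mathbb E[V_j+c_*\kappa^{-1}\rho_j^2]$. Assumption 3 yields

$$(1+c_*\kappa^{-2})\mathcal W_{j+1}+2c_*\kappa^{-1}\mathbb E\rho_{j+1}^2\le\mathcal W_j+\delta^2 .$$

Iterating and using (8), we get $\mathcal W_N\le C\kappa\rho_0^2\exp(-cN/\kappa^2)+C\kappa^2\delta^2$. Summing over $j=N,\dots,2N-1$ and using $N\ge\kappa^2$,

$$\frac1N\sum_{j=N+1}^{2N}\mathbb E\rho_j^2\le C\rho_0^2\exp(-cN/\kappa^2)+C\kappa\delta^2 .$$

The choice of $N$ gives the theorem. □

## B Proof of Lemma 11

*Smoothing $\mathsf B$.* We may assume $\epsilon_0\le1$. Let $\Pi$ be the projection onto $[0,1]^m$. Take $m+1$ grids of cubes of side $\varrho=\epsilon_0/L_0$, where grid $j$ is shifted by $j\varrho/(m+1)$ in every coordinate.

Each coordinate of a point is closer than $\varrho/(2m+2)$ to the walls of at most one grid. So in some grid, the point lies at least that deep inside its cube. Give each cube a product bump supported in its interior and equal to $1$ from that depth on. Average the values of $\mathsf B\circ\Pi$ at the cube centers, using the normalized bumps as weights. At most $m+1$ weights are nonzero at any point. The average is therefore tame, and it is within $\epsilon_0/2$ of $\mathsf B\circ\Pi$ in $\|\cdot\|_\infty$.

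Multiply this average by $\beta(Y/(2\sqrt m))$. We obtain a tame map $G:\mathbb R^m\to[0,1]^m$ that vanishes for $\|Y\|\ge4\sqrt m$. Put $N_0=\lceil4/\epsilon_0\rceil$, and call $Y$ a *solution* if $\|G(Y)-Y\|_\infty\le2/N_0$. At a solution the cutoff equals $1$, so $\Pi Y$ solves $\mathsf B$.

*The function.* Use variables $X_{\iota i},Y_{\iota i}\in\mathbb R^m$, where $\iota=(j,l)\in[m]\times[N_0]$ and $-I\le i\le I$. The integer $I$ is chosen below. Define

$$E_\iota=\sum_i\|X_{\iota i}\|^2,\qquad t_j=\frac1{N_0}\sum_l\phi(E_{jl}),\qquad \sigma_{jl}=\phi\big(N_0G_j(t)-l+1\big).$$

With $\Theta(X,Y)=\beta(X)\langle X,G(Y)\rangle$, let

$$h_0=\sum_{\iota,i}\Big[\langle X_{\iota i},Y_{\iota i}\rangle+\frac i{2N_0}\|X_{\iota i}\|^2-\sigma_\iota\Theta(X_{\iota i},Y_{\iota i})\Big].$$

In the block $(\iota,i)$,

$$\nabla_Yh_0=X-\sigma_\iota\nabla_Y\Theta,\qquad\nabla_Xh_0=Y+\Big(\frac i{N_0}+\Delta_\iota\Big)X-\sigma_\iota\nabla_X\Theta,\tag{11}$$

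where

$$\Delta_\iota=-2\sum_{\iota',i'}\frac{\partial\sigma_{\iota'}}{\partial E_\iota}\,\Theta(X_{\iota'i'},Y_{\iota'i'}).$$

*A small gradient yields a solution.* Suppose $\|\nabla h_0\|\le1/I$. In a block with $\|Y\|>4\sqrt m$, the first identity in (11) gives $\|X\|\le1/I$. In any other block, the second gives $|i+N_0\Delta_\iota|\,\|X\|\lesssim1$.

Since $|\Theta|\le\sqrt m\min\{2,\|X\|\}$, a harmonic sum gives $\sum_i|\Theta(X_{\iota i},Y_{\iota i})|\lesssim\ln I$, whatever the value of $\Delta_\iota$. Hence $|\Delta_\iota|\lesssim\ln I$, with an implied factor independent of $I$. Fix $I=m^C\ge N_0$ so large that this forces $N_0|\Delta_\iota|\le I$. Then every $\iota$ has an index $i$ with $|i/N_0+\Delta_\iota|\le1/N_0$.

If $\sigma_\iota=0$, then (11) gives $E_\iota\le I^{-2}$, so $\phi(E_\iota)=0$. If $\sigma_\iota=1$ and $E_\iota<1$, then $\nabla_X\Theta=G(Y)$ in the block just selected. There (11) gives $\|Y-G(Y)\|\le2/N_0$, so this $Y$ is a solution.

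Thus either some $Y_{\iota i}$ is a solution, or $\phi(E_\iota)=\sigma_\iota$ whenever $\sigma_\iota\in\{0,1\}$. Consider the second case. We have $\sigma_{jl}=1$ for $l\le N_0G_j(t)$, and $\sigma_{jl}=0$ for $l\ge N_0G_j(t)+1$. Hence $|t_j-G_j(t)|\le1/N_0$ for all $j$, and $t$ is a solution. In either case, there are $\lesssim1$ candidates to test.

*Normalization.* In each block substitute

$$X=\frac{p+q}{\sqrt2},\qquad Y+\frac i{2N_0}X=\frac{p-q}{\sqrt2}.$$

This linear map and its inverse have norm $\lesssim1$. It turns $h_0$ into $\frac12\|p\|^2-\frac12\|q\|^2+\pi_0$. The function $\pi_0$ is tame, because $\Theta$ is tame and $\phi(E_\iota)$ is constant for $E_\iota\ge1$.

Choose $1\le\Lambda_0\lesssim1$ with $|\pi_0|,\|\nabla\pi_0\|\le\Lambda_0/1000$. For $z=(p,q)$, set

$$\pi(z)=\Lambda_0^{-2}\beta(2z)\,\pi_0(\Lambda_0z).$$

This function has the required support and bounds. For $\|z\|\ge1/2$ we have $\|\nabla h\|>1/4$. For $\|z\|<1/2$ we have $h(z)=\Lambda_0^{-2}h_0(\Lambda_0z)$. So, for a suitable $\varepsilon_1\gtrsim1$, the inequality $\|\nabla h\|<\varepsilon_1$ gives a point where $\|\nabla h_0\|\le1/I$ in the original variables. □

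## C Proof of Theorem 14

Normalize $L=1$. We prove two statements by induction over the iterations:

1. Any two copies of $x$, of $y$, or of $z$ differ by at most $\delta$.
2. Each node's history is a run of Algorithm 1 on $F$ with gradient errors at most $C_1\delta$, for an absolute constant $C_1$.

Assume both hold so far. Summing (10) and using (8) bounds the sum of squared step lengths of a node by $C\kappa(\kappa\rho_0^2+N\delta^2)$. By the Cauchy–Schwarz inequality, every current iterate is within $CN^2(\rho_0+\delta)$ of the start. By smoothness of the $f_i$, the local vectors $(\tilde x,\tilde y)$ then differ by at most $CN^2(G_0+\delta)$.

By Assumption 4 and the choice of $T$, mixing brings each of these vectors within $\delta/2$ of their average. Proximal maps are nonexpansive, and (S.3) is a convex combination. This proves statement 1 for the next iteration.

By statement 1 at the current iteration and smoothness, the average is within $C\delta$ of the step (S.1) taken from any node's own state with the exact gradient of $f$. This constant does not depend on $C_1$. Since $\gamma_x$ and $\gamma_y$ are absolute constants, statement 2 follows for large enough $C_1$.

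Theorem 5 with $\varepsilon=\delta^2/\mu$ now applies to every node. □
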